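# Carbon-Aware Scheduling with an Ordering Fixed in Advance: Tight Bounds for Independent Tasks and Barrier-Synchronized Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to reduce the carbon cost of a workflow is to fix the mapping and ordering of its tasks first, and to shift the tasks towards green intervals afterwards. We ask how much is lost by choosing the ordering without knowing the green power profile, when the shifting is optimal. We answer this for workflows made of batches of at most $n$ independent tasks, which include independent tasks and barrier-synchronized workflows on heterogeneous processors. In the worst case, the best randomized ordering retains in expectation a fraction $\Theta(1/\sqrt{\log n})$ of the optimal green energy. The ordering of HEFT and a uniformly random ordering retain only $\Theta(1/\log n)$. In additive terms, the extra carbon cost is at most $1/2$ of the working energy for any ordering, and at most $1/e$ in expectation for a uniformly random one. Both constants are tight. For unrestricted workflows with a tight deadline, no such guarantees exist, even on three processors.

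## 1 Introduction

Computing centers increasingly draw on power sources whose output changes over the day. The emissions caused by a workflow then depend on when its tasks run. Schweisgut, Benoit, Robert and Meyerhenke [1] study this dependence when the mapping and ordering of the tasks are given, for example by HEFT [2], so that only the start times remain to be chosen.

HEFT does not look at the green power profile. Ignoring the profile is even unavoidable if one ordering is to be reused under different forecasts. Yet the ordering matters, because tasks cannot be interrupted: a long task may have to run just when only short green intervals are available. *What does it cost to fix the ordering before the profile is known, and which ordering should one fix?*

We call a rule that orders the tasks without seeing the profile *blind*. The optimal carbon cost can be zero, so we use two measures that remain meaningful in that case. The *ratio* is the factor by which the green energy used falls short of the optimum. The *loss* is the extra carbon cost, as a fraction of the working energy. Both assume optimal start times, which isolates the effect of the ordering.

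**Contributions.** Our guarantees concern *batched* workflows, in which the ordering is free only within batches of at most $n$ tasks on a common processor. Any task graph on a single processor is batched. A batched workflow is *flat* if each batch consists of independent tasks. Section 3 gives the definitions. We prove the following worst-case bounds.

| Rule | Workflows | Ratio | Loss |
|---|---|---|---|
| Any ordering (tight for HEFT) | batched | $\lfloor\log_2 n\rfloor+1$ | $1/2$ |
| Uniformly random ordering | flat | $\Theta(\log n)$ | $1/e$ |
| New randomized rule `Staged` | flat | $\Theta(\sqrt{\log n})$ | $\le 1/2$ |
| Every blind rule | flat | $\Omega(\sqrt{\log n})$ | $\ge 1/4$ |

All lower bounds in the table hold for independent tasks on one processor. We add three results:

- Every flat workflow has a single ordering with ratio $O(\sqrt{\log n\log\log n})$ for all profiles at once.
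- For independent tasks on identical processors, the mapping can be blind too. The ratio remains $O(\sqrt{\log n})$, provided a round-robin mapping meets the deadline.
- For unrestricted workflows with a tight deadline, the ratio of every blind rule can be linear in the number of tasks.

**Outline.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 reduces the question to one about cutting a sequence into segments. Section 5 presents the rules with their guarantees, and Section 6 gives the lower bounds. Section 7 concludes.

## 2 Related Work

The closest work is [1], whose model we adopt. It shows that optimal start times for a given ordering can be computed in polynomial time on one processor, and that the multiprocessor problem is strongly NP-hard. The same authors later let the mapping and ordering depend on the profile [3]. They prove that the carbon cost then has no constant-factor approximation, even on one processor, unless P = NP. They also report a median cost reduction of 42% over [1] when the deadline is twice the baseline makespan. Neither paper bounds the loss due to a fixed ordering, and we know of no earlier bound.

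One job sequence that is good in all scenarios is the subject of universal sequencing. Epstein et al. [4] obtain tight ratios of $4$ (deterministic) and $e$ (randomized) for the weighted sum of completion times on a machine of unknown speed. Our question follows theirs in spirit, but here waiting is useful and no constant ratio is possible.

Several of our tools have known origins. The constants $1/2$ and $1-1/e$ are familiar from online matching [5] and from greedy allocation in random order [6]. Our analysis of Worst Fit borrows the standard comparison with a run from which one item is deleted, see [7]. Worst Fit does not respect a fixed ordering, however, and we need a bijection on permutations to transfer its guarantee. This bijection uses a scan from both ends, an idea that Misra et al. [8] use for equitable division of a path. The path counting in Theorem 6.1 is a standard way of bounding longest increasing subsequences, and Theorem 5.6 uses the usual random construction of an expander.

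## 3 Framework

**Platform and application.** As in [1], communications are treated as tasks and links as processors. The workflow is thus a directed acyclic graph whose tasks are mapped to processors, but we omit the edges that would encode an ordering. Task $v$ has a positive integer length $\omega(v)$, and $\omega(S)$ is the total length of a set $S$. A *valid schedule* gives integer start times such that tasks run without interruption, one at a time on each processor, respect all precedences, and end by the deadline $T$. We assume that one exists. An *ordering* $\sigma$ lists the tasks of each processor consistently with the precedences.

**Carbon cost.** Processor $p_i$ always draws its idle power, and draws an additional $w_i$ when active. Let $\mathcal P_0$ be the total idle power and $\mathcal G_t$ the green budget at time $t$. The sequence of budgets is the *profile*. Write $x^+=\max(x,0)$ and $h_t=(\mathcal G_t-\mathcal P_0)^+$. If $\ell_t$ is the sum of $w_i$ over the processors active at time $t$, the carbon cost is
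$$\mathcal{CC}=\sum_t(\mathcal P_0+\ell_t-\mathcal G_t)^+=\sum_t(\mathcal P_0-\mathcal G_t)^++W-\mathcal{GE}.$$
Here $W=\sum_t\ell_t$ is the *working energy*, and $\mathcal{GE}=\sum_t\min(\ell_t,h_t)$ is the *green energy* used by the tasks. Of the three terms, only $\mathcal{GE}$ depends on the schedule.

**Batches.** A workflow is *batched* if it comes with a partition of its tasks into batches, each mapped to a single processor, such that:

1. if some task of a batch $B$ precedes some task of another batch $B'$, then all of $B$ precedes all of $B'$;
2. of any two batches on the same processor, one precedes the other.

It is *flat* if there are no precedences inside a batch. Every workflow without dependencies between processors is batched, with one batch per processor. Every workflow executed level by level, with barriers between levels, is flat, with one batch per level and processor.

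We let $n$ bound the batch size and set $L=\lfloor\log_2n\rfloor+1$. When a single batch is discussed, $n$ is its size.

**Optimization problem.** Let $\mathcal{GE}(\sigma)$ be the largest green energy of a valid schedule that follows $\sigma$, or $0$ if there is none. Let $\mathcal{GE}^*=\max_\sigma\mathcal{GE}(\sigma)$. A blind rule chooses $\sigma$, possibly at random, from all data except the profile. It has *ratio* at most $\alpha$, respectively *loss* at most $\lambda$, if for every profile
$$\mathbb E\,\mathcal{GE}(\sigma)\ge\mathcal{GE}^*/\alpha,\qquad\text{respectively}\qquad\mathbb E\,\mathcal{GE}(\sigma)\ge\mathcal{GE}^*-\lambda W.$$
The second inequality says that the expected carbon cost exceeds the optimum by at most $\lambda W$.

## 4 Structural Results

### 4.1 Windows and cuts

Fix a batch $B$, and give its tasks *ranks* $1,\dots,n$ by non-increasing length. A *window system* consists of a range $[t_0,t_1[$ of length at least $\omega(B)$ and of $n$ subintervals, the *windows*, listed by start time. All endpoints are integers, and windows may overlap or be empty. Window $j$ has a length $b_j$ and a value $y_j\ge0$. Each window is paired with a distinct task at least as long as itself, and inherits its rank.

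A *cut* of an ordering of $B$ is a partition into consecutive, possibly empty segments $S_1,\dots,S_n$. Its *deficit* is $\sum_j(b_j-\omega(S_j))^+$. Window $j$ is *filled* if $\omega(S_j)\ge b_j$, and the *profit* of the cut is the total value of the filled windows. Any order-preserving assignment of some of the tasks to windows extends to a cut.

**Theorem 4.1.** *Consider a blind rule on a batched workflow.*

*(a) If, for every batch $B$ and window system, the smallest deficit of a cut has expectation at most $\lambda\,\omega(B)$, then the loss is at most $\lambda$.*

*(b) If, for every batch and window system, the largest profit of a cut has expectation at least $\sum_jy_j/\alpha$, then the ratio is at most $\alpha$.*

*Proof.* Cuts are turned into schedules by the following lemma, proved in Appendix A.1.

**Lemma 4.2.** *For every cut of $\sigma$, the batch can be run in the order $\sigma$ within $[t_0,t_1[$ so that it is active during the first $\min(b_j,\omega(S_j))$ time units of each window $j$.*

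Take a schedule attaining $\mathcal{GE}^*$. At each time $t$, divide $\min(\ell_t,h_t)$ among the running tasks into shares $g_v(t)$, each at most the working power of the task's processor. The window of $v$ is its execution interval, with value $\sum_tg_v(t)$. The range of a batch extends from its first start to its last completion.

If $B$ precedes $B'$, the range of $B$ ends no later than that of $B'$ begins. Hence applying Lemma 4.2 to all batches gives a valid schedule. At time $t$, add up the shares of the batches that are active in this new schedule. The sum is at most $h_t$ and at most the new $\ell_t$, so at least this much green power is used.

The new green energy is therefore at least the total profit, which gives (b). Moreover, a batch on $p_i$ forfeits at most $w_i$ per unit of deficit, which gives (a). ∎

### 4.2 Test profiles

The lower bounds rely on a converse. Take a set $B$ of independent tasks on one processor, with idle power $0$ and working power $w$. A *test profile* has one window per task, of exactly the length of that task. The windows appear in any order, start at time $0$, and are separated by gaps of length $\omega(B)$ and budget $0$. Thus $T=n\,\omega(B)$, whatever the order. Window $j$ has a constant budget $g_j\le w$.

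**Lemma 4.3.** *For a test profile, $\mathcal{GE}^*=\sum_jg_jb_j$, and every ordering $\sigma$ has a cut with*
$$\mathcal{GE}(\sigma)\le\sum_jg_j\min(b_j,\omega(S_j))\le\sum_j\sum_{v\in S_j}g_j\min(b_j,\omega(v)).$$

*Proof.* Running each task in its own window uses all the green energy. In any schedule, a task meets at most one window. Assigning each task to the last window that starts before the task ends gives the cut. ∎

## 5 Algorithms

Each rule treats the batches separately. By Theorem 4.1, we may fix one batch and one window system. For $0\le c<L$, *class $c$* consists of the windows with rank in $[2^c,2^{c+1}[$. The *room* of a window is its length minus the total length of the tasks assigned to it.

### 5.1 Baseline: an arbitrary ordering

**Theorem 5.1.** *On batched workflows, every ordering has loss at most $1/2$ and ratio at most $L$.*

*Proof.* Choose a real $r>0$ with $\sum_{v\in B}\min(\omega(v),r)=\omega(B)/2$. Go through the windows in order, giving each the next tasks of $\sigma$ as long as its room exceeds $r$. Each assigned task $v$ lowers the deficit by at least $\min(\omega(v),r)$. If all tasks get assigned, the deficit is thus at most $\omega(B)/2$. Otherwise every room ends at most $r$, and the deficit is at most $\sum_j\min(b_j,r)\le\omega(B)/2$.

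For the ratio, take the most valuable class $c$. It has at most $2^c$ windows, and each of the $2^c$ longest tasks fills any of them. Assign these tasks, in the order $\sigma$, one per window. ∎

### 5.2 Random ordering

The rule `Shuffle` orders each batch uniformly at random.

**Theorem 5.2.** *On flat workflows, `Shuffle` has loss at most $1/e$.*

*Proof.* We compare with *Worst Fit*, which receives the tasks in some order $\tau$ and puts each into the window of largest room. Ties go to the smallest index, and rooms may become negative. Worst Fit jumps between windows, so it does not produce a cut of $\tau$. Nevertheless, we prove the following in Appendix A.2.

**Lemma 5.3.** *There is a bijection $\Psi$ on the permutations of $B$ such that, for every $\tau$, the assignment of Worst Fit on $\tau$ is a cut of $\Psi(\tau)$.*

It therefore suffices to bound the expected deficit of Worst Fit on a uniformly random $\tau$. Let the tasks arrive at independent uniform times in $[0,1]$. At time $t$, let $D(t)$ be the deficit and $\rho(t)$ the positive part of the largest room. Let $\rho_v(t)$ be the latter quantity in the run without task $v$.

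We claim that $\rho_v(t)\ge\rho(t)$. Indeed, the sorted vector of rooms without $v$ dominates the one with $v$, entry by entry. This domination survives subtracting the same amount from the largest entry of each vector and sorting again. The arrival of $v$ only lowers the second vector.

If $v$ arrives at time $t$, it lowers the deficit by $\min(\omega(v),\rho_v(t))$, and $\rho_v$ is independent of this arrival time. So $f(t)=\mathbb E\,D(t)$ satisfies
$$f(t)=f(0)-\int_0^t\sum_v\mathbb E\min(\omega(v),\rho_v(s))\,ds.$$
By the claim,
$$\sum_v\min(\omega(v),\rho_v(s))\ge\sum_j\min(b_j,\rho(s))\ge D(s).$$
Hence $f'\le-f$ almost everywhere, and $f(1)\le f(0)/e\le\omega(B)/e$. ∎

### 5.3 Staged ordering

Sorting by length keeps all scales of length apart, whereas `Shuffle` mixes them all. Section 6 shows that both extremes have a logarithmic ratio. The rule `Staged` mixes about $\sqrt L$ scales at a time.

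Let $A_0$ contain the task of rank $1$. For $1\le c<L$, let $A_c$ contain the tasks with rank in $]2^{c-1},2^c]$. Then $|A_c|$ is a power of two, class $c$ has at most $2|A_c|$ windows, and any task of $A_c$ fills any window of class $c$.

**The rule.** Let $m=\lceil\sqrt L\,\rceil$, and call the interval $[s,s+1[$ *stage $s$*.

1. For each $c$, draw $\kappa(c)\in\{0,\dots,m-1\}$ uniformly and independently.
2. Give the tasks of $A_c$ the keys $\kappa(c)+i/|A_c|$, for $0\le i<|A_c|$.
3. Sort the tasks by key, breaking ties arbitrarily. Tasks in no $A_c$ come last.

Say that stage $s$ *serves class $c$ with spacing $x_c$* if $1/x_c$ is a power of two and all points $s+ix_c$, $0\le i<1/x_c$, are keys of tasks of $A_c$. We then call $x_c$ the *weight* of a window of class $c$.

**Lemma 5.4.** *Consider windows of total weight $X>0$ and total value $Y$ whose classes are all served by stage $s$. An order-preserving assignment of tasks of this stage fills windows of total value at least $Y/\lceil X\rceil$.*

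*Proof.* The weights are powers of $1/2$. Packing them in non-increasing order therefore divides the windows into $\lceil X\rceil$ sets of weight at most $1$. Keep the most valuable set. Give its windows, in their order, consecutive half-open subintervals of $[s,s+1[$ whose lengths are their weights. The subinterval of a window of class $c$ contains the key of a task of $A_c$, and this task fills the window. ∎

We repeatedly *split* a sequence of weighted items *with step $\beta$*: an item preceded by total weight $u$ goes to part $\lfloor u/\beta\rfloor$. A total weight $U$ gives at most $\lceil U/\beta\rceil$ consecutive parts. Each weighs less than $\beta$ plus the largest item weight.

**Theorem 5.5.** *On flat workflows, `Staged` has ratio at most $5\sqrt L+4$.*

*Proof.* Here $x_c=1/|A_c|$, so each class weighs at most $2$. Split the windows with step $\beta=2L/m$ into parts $0,\dots,m-1$. This does not depend on $\kappa$.

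Call a window of class $c$ in part $s$ *eligible* if $\kappa(c)=s$. Let $X_s$ be the eligible weight in part $s$. For each $s$, apply Lemma 5.4 to stage $s$ and the eligible windows of part $s$. Parts and stages come in the same order, so the assignments combine into one cut. Its profit is at least
$$\sum_s\ \sum_{j\text{ eligible in part }s}\frac{y_j}{\lceil X_s\rceil}.$$

A given window of part $s$ is eligible with probability $1/m$. Condition on this event. Its own class contributes at most $2$ to $X_s$, and the other classes contribute at most $(\beta+1)/m$ in expectation. The conditional expectation of $\lceil X_s\rceil$ is thus at most $3+(\beta+1)/m$. By Jensen's inequality, the expected profit is at least $\sum_jy_j/(3m+\beta+1)$. Finally, $3m+\beta+1\le5\sqrt L+4$. ∎

### 5.4 One ordering for all profiles

Theorem 5.5 holds in expectation for each profile. At a small extra cost, one ordering serves all profiles simultaneously.

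**Theorem 5.6.** *Every flat workflow has an ordering with ratio $O(\sqrt{L\log(2L)})$. It can be found in expected polynomial time.*

The idea is to spread each $A_c$ over $O(\log(2L))$ stages, chosen along an expander. The proof is in Appendix A.3.

### 5.5 Fixing the mapping as well

**Theorem 5.7.** *Deal $N$ independent tasks, by non-increasing length, in round-robin fashion to $P$ identical processors, and let $n=\lceil N/P\rceil$. Suppose that this mapping meets the deadline. Then `Staged` has ratio at most $10\sqrt L+9$ against the optimum over all mappings and orderings.*

*Proof.* Define windows and shares from an optimal schedule as in Theorem 4.1, and use the range $[0,T[$ on every processor. Let *round* $q\ge0$ consist of the tasks dealt in positions $qP+1,\dots,(q+1)P$. Let $Y_0$ be the total share of round $0$, and $Y_1$ that of all later rounds.

Each processor holds at most one task of round $0$, and it can fill that task's window under any ordering. Hence $\mathcal{GE}(\sigma)\ge Y_0$.

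Next, independently for each round $q\ge1$, send its windows to distinct processors uniformly at random. Pair each window with the receiving processor's task of round $q-1$, which is at least as long. After adding empty windows, each processor has a window system.

Let $Z_{v,t}$ count the other windows that contain $t$ and go to the same processor as the window of $v$. Give the window of $v$ the value $\sum_tg_v(t)/(1+Z_{v,t})$. At most $P$ windows contain $t$, so $\mathbb E\,Z_{v,t}\le1$. By Jensen's inequality, the expected total value is at least $Y_1/2$.

At time $t$, the filled windows of one processor contribute at most its working power, and all filled windows together contribute at most $h_t$. By Lemma 4.2, the total profit is therefore at most $\mathcal{GE}(\sigma)$. The proof of Theorem 5.5 now gives $Y_1\le2(5\sqrt L+4)\,\mathbb E\,\mathcal{GE}(\sigma)$. Adding the bound on $Y_0$ concludes the proof. ∎

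## 6 Worst-Case Evaluation

Sections 6.1 and 6.2 use independent tasks on one processor, test profiles, and Lemma 4.3.

### 6.1 Lower bounds for every rule

**Theorem 6.1.** *For every integer $m\ge1$, there is a set of $n=2^{m^2+1}-2$ independent tasks on one processor for which every blind rule has ratio at least $m/15$. All numbers involved are polynomial in $n$.*

*Proof.* Let $H=m^2$ and $w=2^H$. For $1\le d\le H$, there are $2^d$ tasks of *type* $d$, each of length $4^{H-d}$. Windows of type $c$ have budget $2^c$. We measure energy in units of $4^H$, so that $\mathcal{GE}^*=H$. A task $v$ of type $d$ in a window of type $c$ yields at most
$$\mu_c(v)=2^c\,4^{-\max(c,d)}=2^{-|c-d|}\,2^{-d}.$$
Note that $\sum_v\mu_c(v)\le3$ and $\sum_c\mu_c(v)\le3\cdot2^{-d}$.

Each type $c$ draws a slot $s(c)\in\{0,\dots,m-1\}$ uniformly and independently, and the windows are sorted by slot. By averaging, it suffices to show that $\mathbb E\,\mathcal{GE}(\sigma)\le15m$ for every fixed $\sigma$.

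Give each task of type $d$ the weight $2^{-d}$, and split $\sigma$ with step $m$. This gives $m$ parts, each of weight less than $m+1/2$. In any cut, the pairs (slot of a task's window, part of the task) are non-decreasing along $\sigma$ in both coordinates. They therefore lie on a monotone path $Q$ of $2m-1$ cells in the $m\times m$ grid. There are fewer than $4^m$ such paths.

Let $Y_c(Q)$ be the sum of $\mu_c(v)$ over the tasks $v$ in the parts $p$ with $(s(c),p)\in Q$, and let $Y(Q)=\sum_cY_c(Q)$. Then $\mathcal{GE}(\sigma)\le\max_QY(Q)$. For fixed $Q$, the variables $Y_c(Q)$ are independent and lie in $[0,3]$, and
$$\mathbb E\,Y(Q)\le(2m-1)\,\frac{3(m+1/2)}{m}\le6m.$$
Since $e^x\le1+(e-1)x$ on $[0,1]$, we get $\mathbb E\,e^{Y(Q)/3}\le e^{2(e-1)m}$. Jensen's inequality gives
$$\mathbb E\max_QY(Q)\le3\ln\big(4^me^{2(e-1)m}\big)<15m.\qquad∎$$

Together with Theorem 5.5, this shows that the best ratio for flat workflows is $\Theta(\sqrt{\log n})$.

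**Theorem 6.2.** *No blind rule has worst-case loss below $1/4$, even on instances with optimal carbon cost zero.*

*Proof.* Take one task of length $K$ and $K$ unit tasks, with $w=g_j=1$. Let $\sigma$ have $x$ unit tasks before the long one, and suppose that the long window comes first. If the long task is assigned to it, at least $x$ unit windows stay empty. Otherwise the long task yields at most $1$, and the deficit is at least $K-1$. In both cases the deficit is at least $x-1$.

Symmetrically, the deficit is at least $K-x-1$ if the long window comes last. The average over the two profiles is at least $K/2-1$, while $W=2K$. Let $K\to\infty$. ∎

### 6.2 HEFT and the random ordering

**Theorem 6.3.** *For at most $n$ independent tasks on one processor:*

*(a) the ordering of HEFT has worst-case ratio $L$, and its worst-case loss tends to $1/2$ as $n\to\infty$;*

*(b) `Shuffle` has worst-case ratio $\Theta(\log n)$, and its worst-case loss tends to $1/e$ as $n\to\infty$.*

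The upper bounds are Theorems 5.1 and 5.2. The matching instances are given in Appendix A.4.

### 6.3 Unrestricted workflows

Some restriction on the workflow is needed for our guarantees.

**Theorem 6.4.** *For all $k\ge2$ and $\varepsilon>0$, there are a workflow with $3k+2$ tasks on three processors and a deadline for which every blind rule has ratio at least $k-\varepsilon$ and loss at least $1-1/k-\varepsilon$.*

*Proof.* Communication times and idle powers are $0$, and $w_1=w_2=1$. Let $T=4k$. The workflow consists of:

- a chain $d_1\to e_1\to\dots\to d_k\to e_k$, where each $d_i$ has length $3$ on $p_2$ and each $e_i$ has length $1$ on $p_1$;
- $k-1$ independent tasks of length $3$ on $p_1$;
- a chain of unit tasks $x\to y\to x'$, with $x$ and $x'$ on $p_1$ and $y$ on $p_3$.

The first chain has no slack and leaves $k$ gaps of length $3$ on $p_1$. The independent tasks take $k-1$ of these gaps, so $x,y,x'$ run back to back during the remaining one. Any gap can be the remaining one, and the ordering on $p_1$ determines which.

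Profile $i$ has budget $w_3+1$ in the middle time unit of gap $i$, and budget $0$ elsewhere. Then $\mathcal{GE}^*=w_3+1$, while an ordering that selects another gap obtains at most $2$. Some gap is selected with probability at most $1/k$. Since $W=w_3+7k-1$, a large $w_3$ gives the claim. ∎

## 7 Conclusions

We determined, up to a constant factor, what a carbon-unaware ordering costs on flat workflows: the best ratio is $\Theta(\sqrt{\log n})$, and neither sorting nor shuffling attains it. This comparison is asymptotic, since our bound $5\sqrt L+4$ is below $L$ only for $n\ge2^{32}$. The additive guarantees hold at every size, and shuffling each batch improves the guarantee from $W/2$ to $W/e$.

All guarantees refer to optimal start times. On one processor, the dynamic program of [1] finds them in polynomial time. On several processors, our bounds measure the effect of the ordering, and the choice of start times remains NP-hard.

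Three questions remain open. The best loss of a blind rule on flat workflows lies between $1/4$ and $1/e$. We do not know whether a single ordering needs the extra factor $\sqrt{\log\log n}$. Finally, with arbitrary precedences inside a batch, the best ratio lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$.

## A Appendix

### A.1 Proof of Lemma 4.2

Release the tasks of $S_j$ at the start of window $j$. Run all tasks in the order $\sigma=(u_1,\dots,u_n)$, each as early as possible. Release dates do not decrease along $\sigma$. So, for nonempty $S_j$, the processor is never idle between the start of window $j$ and the completion of $S_j$. This period lasts at least $\omega(S_j)$.

This schedule may end after $t_1$. Replace the start time $s_k$ of $u_k$ by
$$\min\Big(s_k,\ t_1-\sum_{i\ge k}\omega(u_i)\Big).$$
Both terms are at least $t_0$, and both grow by at least $\omega(u_k)$ from $k$ to $k+1$. The result is thus a schedule within $[t_0,t_1[$. The tasks that moved form a suffix of $\sigma$. This suffix now starts earlier than before and runs without a break until $t_1$. Every time unit before $t_1$ that was active therefore stays active. ∎

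### A.2 Proof of Lemma 5.3

Order pairs (room, index) by letting $(r,j)\succ(r',j')$ if $r>r'$, or if $r=r'$ and $j<j'$. Worst Fit always selects the window with the largest pair, and the pair of a window never increases.

Run Worst Fit on $\tau$. Let $X_j$ list the tasks of window $j$ in order of arrival, and let $\overleftarrow{X_j}$ be the reversed list. Let the *pivot* $(r,p)$ be the largest pair at the end of the run. Define
$$\Psi(\tau)=X_1\cdots X_{p-1}\;X_p\;\overleftarrow{X_{p+1}}\cdots\overleftarrow{X_n}.$$
The assignment of Worst Fit is a cut of $\Psi(\tau)$. It remains to show that $\Psi$ is injective.

Say that a set $S$ *satisfies* window $j$ if $(b_j-\omega(S),j)\preceq(r,p)$. Every $X_j$ satisfies its window. For $j\ne p$, no proper prefix of $X_j$ does. Indeed, whenever $j$ was selected, its pair exceeded the current pair of $p$, which was at least $(r,p)$.

Suppose that $\Psi(\tau')=\Psi(\tau)=\sigma$, and let $(r',p')$ be the pivot of $\tau'$. We may assume that $(r',p')\preceq(r,p)$. Then every segment of the cut coming from $\tau'$ also satisfies its window. Let $e_j$ and $e'_j$ count the tasks in the first $j$ segments of the two cuts.

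We show by induction that $e_j\le e'_j$ for $j<p$. This holds for $j=0$. If $e_{j-1}\le e'_{j-1}$, then positions $e_{j-1}+1,\dots,e'_j$ of $\sigma$ contain the $j$-th segment for $\tau'$, so they satisfy window $j$. No proper prefix of $X_j$ does, hence $e_j\le e'_j$. The same induction from the right end, where the lists are reversed, gives $e_j\ge e'_j$ for $j\ge p$.

Thus the $p$-th segment for $\tau'$ is contained in $X_p$, and window $p$ ends with room at least $r$ under $\tau'$. So $(r',p')\succeq(r,p)$, and the pivots are equal. We may now exchange the roles of $\tau$ and $\tau'$, which gives $e_j=e'_j$ for all $j$. Both runs therefore have the same lists $X_j$.

These lists determine the arrival order. At each step, the earlier arrivals determine the selected window, and the arriving task is the next one in that window's list. Hence $\tau=\tau'$. ∎

### A.3 Proof of Theorem 5.6

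Let $R$ be the least power of two with $2^R\ge4L$, and let $k=\lceil\sqrt{L/R}\,\rceil$. We use $m=16kR$ stages. Call class $c$ *large* if $|A_c|\ge R$. At most $1+\log_2R$ classes are not large. Any one of them can be filled entirely under any ordering, as in Theorem 5.1.

**The ordering.** Each large class draws $R$ stages, uniformly and independently. For a set $C$ of large classes, let $\Gamma(C)$ be the set of stages they draw. We require that
$$|\Gamma(C)|\ge R|C|/2\qquad\text{whenever }|C|\le k.\tag{1}$$
If $|C|=i\le k$, each of the $Ri$ draws repeats an earlier one with conditional probability at most $Ri/m\le1/16$. So $C$ violates (1) with probability at most $2^{Ri}16^{-Ri/2}\le(4L)^{-i}$. There are at most $L^i$ sets of size $i$, so (1) fails with probability at most $1/3$. We check the at most $2^L\le2n$ sets and redraw until (1) holds.

For each large class, divide $A_c$ into $R$ equal subsets, one per draw. Give each subset keys with spacing $x_c=R/|A_c|$ in the stage drawn. Sort by key, and put the remaining tasks last.

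**The cut.** The ordering is now fixed. The randomness below only serves to show that a good cut exists.

Each large class weighs at most $2R$. Split the windows of the large classes with step $2Rk$ into $q=\lceil L/k\rceil$ parts, each of weight at most $3Rk$. Within one part, the windows of any set $C$ of classes weigh at most $3R\min(|C|,k)\le6|\Gamma(C)|$, by (1). By the max-flow min-cut theorem, the weight of each class in this part can be divided among its stages so that no stage receives more than $6$. Send each window independently to a stage, in these proportions.

Independently, draw $\theta$ uniformly from $\{1-q,\dots,m-1\}$. Call a window of part $p$ eligible if it was sent to stage $p+\theta$. Whatever the stages chosen, this has probability $1/(m+q-1)$. Given the stage of a window, the weight $X$ that its part sends to this stage has expectation at most $7$, so $\mathbb E\lceil X\rceil\le8$.

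Apply Lemma 5.4 to stage $p+\theta$ and the eligible windows of part $p$, for all $p$. These assignments combine into a cut. By Jensen's inequality, its expected profit is at least a fraction $1/(8(m+q))$ of the value of the large classes. The ratio is therefore at most
$$8(m+q)+1+\log_2R=O\big(\sqrt{L\log(2L)}\big).\qquad∎$$

### A.4 Proof of Theorem 6.3

For independent tasks on one processor, the priority of a task in HEFT is its length, so HEFT sorts by non-increasing length. In all four instances below, the windows are sorted by increasing length.

**Ratio of HEFT.** Take $N=2^L-1\le n$ tasks and a large integer $K$. The task of rank $r$ has length $K^{N-r}$, and its window has budget $K^r2^{L-\lfloor\log_2r\rfloor}$. Let $w$ be the largest budget. In units of $K^N2^L$, the window of rank $r$ is worth $2^{-\lfloor\log_2r\rfloor}$, and $\mathcal{GE}^*=L$.

A window that receives only shorter tasks yields at most a fraction $1/(K-1)$ of its worth. Suppose that $k\ge1$ windows receive a task at least as long as themselves. The last of them receives such a task of rank at least $k$, so all $k$ windows have rank at least $k$. Together they are worth at most
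$$\sum_{r=k}^{2k-1}2^{-\lfloor\log_2r\rfloor}=1.$$
Thus $\mathcal{GE}(\sigma)\le1+L/(K-1)$, and the ratio tends to $L$ as $K\to\infty$.

**Loss of HEFT.** For $1\le c\le H$, take $K^{H-c}$ tasks of length $K^c$, with $w=g_j=1$. Each length accounts for a volume $V=K^H$, and $\mathcal{GE}^*=W=HV$.

The tasks assigned to strictly shorter windows yield at most $W/K$ in total. Let $r$ be the length of the first of the other tasks. All of these have length at most $r$ and lie in windows of length at least $r$. They thus yield at most the smaller of the volume of lengths $\le r$ and the volume of lengths $\ge r$, which is at most $(H+1)V/2$. The loss tends to $1/2$ as $H,K\to\infty$.

**Random keys.** Generate the ordering of `Shuffle` by independent uniform keys in $[0,1]$. A cut then gives disjoint key intervals $J_c$ to the different types $c$ of windows. Let $\Delta_d$ be the supremum, over all intervals $J$, of the absolute difference between $|J|$ and the fraction of the tasks of type $d$ with key in $J$.

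The Dvoretzky–Kiefer–Wolfowitz inequality [9] states that the empirical distribution function of $M$ independent samples deviates from the true one by more than $x$ somewhere with probability at most $2e^{-2Mx^2}$. Hence $\mathbb E\,\Delta_d=O(M^{-1/2})$ if type $d$ has at least $M$ tasks.

**Ratio of `Shuffle`.** With the tasks, budgets and units of Theorem 6.1,
$$\mathcal{GE}(\sigma)\le\sum_{c,d}2^{-|c-d|}\,(|J_c|+\Delta_d)\le3+3\sum_d\Delta_d.$$
Since $\mathbb E\,\Delta_d=O(2^{-d/2})$, the expectation is $O(1)$, while $\mathcal{GE}^*=H=\Theta(\log n)$.

**Loss of `Shuffle`.** For $1\le c\le H$, take $M2^{H-c}$ tasks of type $c$ and length $2^c$, with $w=g_j=1$. Each type has volume $V=M2^H$, and $\mathcal{GE}^*=W=HV$. Since $\sum_d\min(1,2^{c-d})\le c+1$, the windows of type $c$ yield at most
$$V\min\big(1,(c+1)|J_c|\big)+V\sum_d\Delta_d.$$
For $\nu=H/e$ and all $x\ge0$, we have $\min(1,(c+1)x)\le\nu x+(1-\nu/(c+1))^+$. Summing over $c$ and letting $M\to\infty$ gives
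$$\limsup_{M\to\infty}\frac{\mathbb E\,\mathcal{GE}(\sigma)}{W}\le\frac1e+\frac1H\sum_{c=1}^H\Big(1-\frac{H}{e(c+1)}\Big)^+.$$
As $H\to\infty$, the right side tends to
$$\frac1e+\int_{1/e}^1\Big(1-\frac1{eu}\Big)du=1-\frac1e.\qquad∎$$
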